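# Riemannian finite-sum optimization on negatively curved surfaces and its tight complexity analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex guarantees for variance-reduced methods on manifolds involve a power of the number $N$ of loss functions, and often a power of a curvature factor $\zeta$. We determine how far such guarantees can be improved in dimension two. Consider $\beta$-smooth losses with initial gap $\Delta$ on a simply connected surface of constant non-positive curvature. At high accuracy, finding an $\varepsilon$-stationary point takes $\widetilde\Theta(N^{3/4}\sqrt{\zeta\beta\Delta}/\varepsilon)$ queries. The lower bound holds for all randomized algorithms, even with exact derivatives of every order, and it extends to the manifolds of symmetric positive-definite matrices. The upper bound is attained by a new algorithm that uses only function values. In particular, negative curvature changes the exponent of non-convex optimization: already for $N=1$, the complexity is $\widetilde\Theta(\varepsilon^{-3/2})$ on the hyperbolic plane, against $\widetilde\Theta(\varepsilon^{-1})$ on the Euclidean plane.

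## 1 Introduction

Let $f_1,\dots,f_N$ be smooth, possibly non-convex, functions on a Riemannian manifold $\mathcal M$. We consider the problem

$$
\min_{w\in\mathcal M}\Big\{f(w):=\frac1N\sum_{i=1}^N f_i(w)\Big\},\tag{1}
$$

and count the queries to individual components that are needed to find an *$\varepsilon$-stationary point*, that is, a point with $\|\operatorname{grad}f(w)\|\le\varepsilon$. We write $\beta$ for a bound on the component Hessians and $\Delta$ for a bound on the initial gap, and we put $U=\beta\Delta/\varepsilon^2$.

Riemannian gradient descent needs $O(NU)$ queries. R-SVRG [2] needs $O(N+N^{2/3}\zeta^{1/2}U)$, where $\zeta\ge1$ measures the negative curvature of the region visited. For their quasi-Newton method R-SQN-VR, Kasai, Sato and Mishra [1, Theorem 3.2] bound the number of iterations by a multiple of $N^{a_1}\zeta^{a_2}U$ with $0<a_1<1$ and $0<a_2<2$. They state the same order in $N$ and $\varepsilon$ for the number of gradient evaluations. R-SPIDER [3, 4] later reached $O(N+\sqrt N\,U)$, which matches the Euclidean lower bounds [5, 6].

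Those lower bounds use a dimension that grows with the parameters. The constants in [1], however, depend on the dimension of $\mathcal M$, through the eigenvalue bounds for the L-BFGS operator. This raises the question of which exponents are possible on a *fixed* manifold.

In fixed dimension, previous work treats a single function on a Euclidean domain. After Vavasis [7] and Bubeck and Mikulincer [8], Hollender and Zampetakis [9] showed that the deterministic complexity on $\mathbb R^2$ is $\Theta(\sqrt U)$. Other dimensions and oracles are studied in [10, 11, 12].

On curved spaces, the lower bounds known to us concern geodesically convex problems [13, 14, 15, 16]. The bounds of [13, 14] for the hyperbolic plane are of order $\zeta$, up to logarithms. In our setting $\zeta$ is of order $1/\varepsilon$, which is no more than the flat complexity. For non-convex problems, dimension-free Euclidean rates have repeatedly been carried over to manifolds [3, 4, 17].

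We make three contributions.

(i) We prove that $\widetilde\Omega(N^{3/4}\sqrt{\zeta U})$ queries are necessary on the Euclidean and hyperbolic planes, and on the manifolds of symmetric positive-definite (SPD) matrices. To our knowledge, this is the first proof that curvature changes the exponent of $\varepsilon$ in smooth non-convex optimization.

(ii) We give an algorithm that matches the bound on every Hadamard surface of bounded curvature.

(iii) We characterize the exponents for which a guarantee $\widetilde O(N+N^{a_1}\zeta^{a_2}U^{a_3})$ is possible on the hyperbolic plane.

The lower bound has two main features.

(i) The algorithm must follow a narrow random valley. A valley has to widen as it deepens, and a wide valley is easy to follow. On the hyperbolic plane, however, the valley can open into a large flat basin that is almost invisible from the previous one. A new shallow, narrow valley then starts in this basin.

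(ii) The valley is masked by bounded noise whose average over the components is exactly zero. A single weighted counting argument accounts for the noise, the path and the repetition together.

Several ingredients are borrowed. The use of unpredictable paths [19, 20] for stationary points is due to [8], and cutting off the tail of a random path is familiar from local search [21]. Weakly biased sign tables with a prescribed mean appear in [6]. Exponential volume growth is exploited in [13, 14]. Our algorithm combines the trapping method of [8, 9] with multilevel Monte Carlo for parametric integrals [18].

Section 2 describes the algorithm, Section 3 states the results, and Section 4 compares them with known rates. The appendices contain the hard instances and all proofs.

## 2 Riemannian trapping algorithm with variance reduction (R-Trap-VR)

In this section $\mathcal M$ is a *Hadamard surface*: it is complete, simply connected and two-dimensional, with curvature in $[-\kappa,0]$. We denote the initial point by $o$ and closed balls by $B(v,R)$.

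The gradient flow from $o$ meets an $\varepsilon$-stationary point within length $\Delta/\varepsilon$. We evaluate the curvature factor of [1, 2] at this length:

$$
\rho=\frac\Delta\varepsilon,\qquad \zeta=\frac{\sqrt\kappa\,\rho}{\tanh(\sqrt\kappa\,\rho)},\qquad r=\frac\rho\zeta,\tag{2}
$$

with $\zeta=1$ when $\kappa=0$.

### 2.1 Gradient flow trapping

Let $\Omega$ be compact and $w\in\Omega$. We call $(\Omega,w)$ an *$\eta$-trap* if

$$
f(z)+\eta\operatorname{dist}(w,z)>f(w)\qquad\text{for all }z\in\partial\Omega .
$$

A minimizer of $f+\eta\operatorname{dist}(w,\cdot)$ over $\Omega$ is then an interior point, and hence is $\eta$-stationary. The methods of [8, 9] shrink a rectangular trap by evaluating $f$ on line segments. For problem (1), every such evaluation costs $N$ queries. Moreover, on the hyperbolic plane a circle of radius $\rho$ is exponentially long.

### 2.2 Proposed R-Trap-VR

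We first descend in steps of length about $r$ until a trap appears, as in the heuristic of [8, Section 3]. We then shrink the trap.

**Fences:** For $R\le\kappa^{-1/2}$, let $\Gamma(v,R)$ be the closed geodesic polygon with vertices $\operatorname{Exp}_v(Re_1),\dots,\operatorname{Exp}_v(Re_{16})$, where the $e_j$ are equally spaced unit vectors. Let $P(v,R)$ be the closure of the component of $\mathcal M\setminus\Gamma(v,R)$ that contains $v$.

**Variance-reduced $\delta$-estimate:** Given $\delta>0$ and a confidence parameter $\lambda\ge1$, cut each side of a fence into the fewest equal pieces of length at most

$$
s_\delta=\sqrt{\delta/\beta}\,(N/\lambda)^{1/4}.
$$

On each piece, compute $f$ exactly at both ends. Then bisect recursively at the levels $0\le j<j_*:=\lceil\log_{16}N\rceil$. For an interval of level $j$ with ends $z,z'$ and midpoint $z''$, average

$$
f_i(z'')-\tfrac12\big(f_i(z)+f_i(z')\big)\tag{3}
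$$

over $\lceil N4^{-j}\rceil$ independent uniform indices $i$. The estimate at $z''$ is this average plus the mean of the estimates at $z$ and $z'$.

Finally, interpolate linearly and add $\delta/2$. The result is denoted by $\hat f$. Where several pieces meet, we use the smallest estimate.

---

**Algorithm 1** R-Trap-VR.

**Require:** $o,\beta,\Delta,\varepsilon,\kappa,\lambda$.

1. Set $w=o$ and $\delta=\varepsilon r/16$.
2. Repeat at most $\lfloor16\zeta\rfloor+1$ times:
   - Compute $f(w)$ and a $\delta$-estimate $\hat f$ on $\Gamma(w,r)$.
   - If $\min\hat f\le f(w)-\delta$, move $w$ to a minimizer of $\hat f$. Otherwise leave the loop.
3. Set $w_0=v_0=w$ and $\Omega_0=P(w,r)$. Put $r_j=2^{-j}r$, $\ \delta_j=3^{-j}\varepsilon r/40$ and $\varepsilon_j=\frac\varepsilon2-\frac\varepsilon3(\frac23)^j$.
4. For $j=0,1,\dots$, while $r_j>\varepsilon/(4\beta)$:
   - Cover $B(v_j,r_j)$ by $O(1)$ balls of radius $r_j/8$. Let $\Gamma_j$ be the union of the fences $\Gamma(v,r_{j+1})$ around their centers.
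   - Compute a $\delta_j$-estimate $\hat f$ on $\Gamma_j$, and set $\hat f(w_j)=f(w_j)$.
   - Let $w_{j+1}$ minimize $\hat f+\varepsilon_j\operatorname{dist}(w_j,\cdot)$ over $\{w_j\}\cup(\Omega_j\cap\Gamma_j)$.
   - Choose a center $v_{j+1}$ within $r_j/8$ of $w_{j+1}$, and set $\Omega_{j+1}=\Omega_j\cap P(v_{j+1},r_{j+1})$.
5. Output the last $w_j$.

---

## 3 Complexity analysis

Let $\mathcal M_\kappa$ be the complete simply connected surface of constant curvature $-\kappa\le0$. The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde hides powers of $\log(NU)$.

**Assumption 1.**

(1.1) Each $f_i$ is twice continuously differentiable, and $\|\operatorname{Hess}f_i\|\le\beta$ on $\mathcal M$.

(1.2) We have $f(o)-\inf f\le\Delta$ and $U=\beta\Delta/\varepsilon^2\ge3$.

(1.3) An algorithm knows $\mathcal M$, $o$ and all parameters. It chooses queries $(i,w)$ and an output by arbitrary measurable, adaptive, randomized rules. A query returns the value and all existing derivatives of $f_i$ at $w$. All other operations are free.

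The model includes stochastic quasi-Newton methods with any memory, retraction and vector transport. It also includes methods that use exact component Hessians.

**Essential inequalities.** From (2),

$$
\tfrac12\min\{\rho,\kappa^{-1/2}\}\le r\le\min\{\rho,\kappa^{-1/2}\},\qquad \beta r/\varepsilon=U/\zeta.\tag{4}
$$

The number of queries for a $\delta$-estimate on a fence of radius $R$ is at most (Lemma C.2)

$$
C\big(N+N^{3/4}\lambda^{1/4}R\sqrt{\beta/\delta}\big).\tag{5}
$$

Thus one descent step costs about $N^{3/4}\sqrt{U/\zeta}$ queries, and there are $O(\zeta)$ such steps. Our main theorem says that no algorithm can do substantially better.

**Theorem 3.1 (Lower bound).** *Let $\kappa\ge0$, $N\ge1$ and $U\ge3$, and suppose that*

$$
\zeta\sqrt N\le c\,U/\log^2U.\tag{6}
$$

*For every algorithm on $\mathcal M_\kappa$ that makes at most*

$$
c\,N^{3/4}\sqrt{\zeta U}\,\log^{-7/2}U
$$

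*queries, there are $C^\infty$ functions satisfying Assumption 1 for which the output is $\varepsilon$-stationary with probability at most $1/2$. For these functions, $\{f\le f(o)\}\subset B(o,\rho)$.*

For fixed $N,\kappa,\beta,\Delta$, condition (6) holds for all small $\varepsilon$. The conclusion also gives $\mathbb E\|\operatorname{grad}f\|^2\ge\varepsilon^2/2$ at the output, so it applies to the criterion used in [1].

**Theorem 3.2 (Upper bound).** *Let $\mathcal M$ be a Hadamard surface with curvature in $[-\kappa,0]$. Suppose that Assumption 1 holds and $\zeta\le U$. With $\lambda=C\log(NU)$, Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $2/3$. It uses at most*

$$
C\big(N^{3/4}\sqrt{\zeta U}\,\log^{1/4}(NU)+N\zeta+N\log U\big)
$$

*component values.*

Under (6) the first term dominates, and the two theorems differ by a factor $O(\log^{15/4}U)$. They determine which guarantees of the form considered in [1] are possible.

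**Corollary 3.3 (Admissible exponents).** *On the hyperbolic plane $\mathcal M_1$, success probability $2/3$ can be achieved with $\widetilde O(N+N^{a_1}\zeta^{a_2}U^{a_3})$ queries throughout the range $\zeta\sqrt N\le U$ if and only if*

$$
a_3\ge\tfrac12,\qquad a_2+a_3\ge1,\qquad 2a_1+a_3\ge2 .
$$

The lower bound also holds on the manifolds used for the Karcher mean experiments of [1].

**Corollary 3.4 (SPD manifolds).** *For every $d\ge2$, the query lower bound of Theorem 3.1 with $\kappa=1/2$ holds on $\mathcal S^d_{++}$ with the affine-invariant metric. The constants do not depend on $d$.*

## 4 Comparisons

| Result | Setting | Queries |
|---|---|---|
| R-SVRG [2] | any dimension | $O(N+N^{2/3}\zeta^{1/2}U)$ |
| R-SPIDER [3, 4] | any dimension | $O(N+\sqrt N\,U)$ |
| Lower bound [6] | $\mathbb R^d$, growing $d$ | $\Omega(N+\sqrt N\,U)$ |
| Trapping [9] | $\mathbb R^2$, $N=1$, deterministic | $\Theta(\sqrt U)$ |
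| Theorems 3.1 and 3.2 | $\mathcal M_\kappa$, under (6) | $\widetilde\Theta(N^{3/4}\sqrt{\zeta U})$ |

**Influence of curvature.** As $\varepsilon\to0$, the complexity is

$$
\widetilde\Theta\big(N^{3/4}\sqrt{\beta\Delta}\;\varepsilon^{-1}\big)\ \text{ for }\kappa=0,\qquad
\widetilde\Theta\big(N^{3/4}\kappa^{1/4}\sqrt\beta\,\Delta\,\varepsilon^{-3/2}\big)\ \text{ for }\kappa>0 .
$$

**Comparison with R-SPIDER.** Put $V=U/(\zeta\sqrt N)$. Our complexity is $\sqrt N\,U/\sqrt V$, up to logarithms. On $\mathcal M_1$ with $\Delta\ge\varepsilon$, the quantity $V$ is of order $\beta/(\varepsilon\sqrt N)$. Hence R-SPIDER is already nearly optimal on the hyperbolic plane when $\varepsilon$ is a logarithmic factor below the sampling accuracy $\beta/\sqrt N$. At higher accuracy, R-Trap-VR is polynomially faster.

**Comparison with R-SQN-VR.** The guarantee in [1] has $a_3=1$ and epochs of length of order $N^{3a_1/2}$. Counting the full gradient in each epoch gives the exponent $\max\{a_1,1-a_1/2\}$, so that analysis supports the stated gradient count only for $a_1\ge2/3$. Corollary 3.3 shows that no method can reach $a_1<1/2$ under Assumption 1, even with constants that depend on the manifold. It also shows that every improvement $a_3<1$ must be paid for by a factor $\zeta^{1-a_3}$.

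## 5 Conclusions

We have determined, up to logarithms, the high-accuracy query complexity of non-convex finite sums on the Euclidean and hyperbolic planes. The curvature factor can be removed from dimension-free guarantees, but it is present in the optimal rate on a surface.

Our upper bound uses function values and counts only queries. We leave open the exact logarithmic factors, the complexity with gradients alone, and matching upper bounds in dimension three and higher.

## A Problems and manifolds in the lower bound

We work in normalized units and rescale in Section B.3. The parameters are $K\in[0,1]$ and integers $N,n\ge1$, $\ell\ge10$ and $J\ge J_0$, where $J_0$ is a large absolute constant. We put $h=2^{-J}$ and assume that

$$
\text{either } n=1,\qquad\text{or } K=1\text{ and } e^\ell\ge100\,nN/h.\tag{A.1}
$$

The instance will have $n$ stages of length $2\ell$ and a valley of width about $h$.

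### A.1 Model surface and random valley

**Polar coordinates.** Around $o$, the metric of $\mathcal M_K$ is $dt^2+\sigma(t)^2dx^2$ with $x\in(-\pi,\pi]$. Here $\sigma(t)=\sinh(\sqrt Kt)/\sqrt K$, or $\sigma(t)=t$ if $K=0$. We have

$$
\sigma(t)\ge t,\qquad \sigma''=K\sigma,\qquad 0<\sigma'/\sigma\le1+1/t.
$$

If $K=1$, then also $\sigma(t+s)\ge e^s\sigma(t)$ for $s\ge0$.

Put $\partial_\perp=\sigma^{-1}\partial_x$. In the orthonormal frame $(\partial_t,\partial_\perp)$, the Hessian of a function $g$ has the entries

$$
\partial_t^2g,\qquad \sigma^{-1}\partial_t\partial_xg-\frac{\sigma'}{\sigma}\partial_\perp g,\qquad \sigma^{-2}\partial_x^2g+\frac{\sigma'}{\sigma}\partial_tg.\tag{A.2}
$$

Fix a smooth function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $S'>0$ on $(0,1)$. Let $\psi(u)=S(2-|u|)$.

**Random path.** Put $t_k=2k\ell$ and $z_k=t_k-\ell$. For $1\le k\le n$, *stage $k$* is the region $t_{k-1}<t\le t_k$. We count the region $t>t_n$ as part of stage $n$.

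Let $\mathcal D_k$ be the set of dyadic subintervals of $[z_k,z_k+1]$ of lengths $2^{-1},\dots,2^{-J}$. With independent coefficients $\xi_I$, uniform on $[-1,1]$, define

$$
p(t)=\sum_{k=1}^n\frac1{J\sigma(z_k)}\sum_{I\in\mathcal D_k}\xi_I\,|I|\,S\Big(\frac{t-\min I}{|I|}\Big).
$$

The function $p$ is locally constant outside the intervals $[z_k,z_k+1]$. Its total variation on the $k$-th interval is at most $1/\sigma(z_k)$, and so $|p|\le1/5$. At each $t$, at most one interval of each length contributes to the derivatives. Hence

$$
\sigma(t)\,|p^{(m)}(t)|\le Ch^{1-m}\qquad(1\le m\le10).\tag{A.3}
$$

**Layers.** Let $S_0\equiv1$, and $S_k(t)=S(t-t_k)$ for $k\ge1$. Define depths and clocks by

$$
D_k(t)=2\int_0^t(S_{k-1}-S_k)(s)\,ds,\qquad \theta_k(t)=\int_0^t\big(1-S_k(s-2)\big)\,ds .
$$

The depth $D_k$ vanishes for $t\le t_{k-1}$, is constant for $t\ge t_k+1$, and satisfies $0\le D_k\le4\ell+2$. Moreover,

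$$
\sum_{j\le k}D_j(t)\le2\min\{t,t_k+1\},\qquad \sum_{j\le n}D_j(t)=2t\quad\text{for }t\le t_n.\tag{A.4}
$$

The clock $\theta_k(t)$ equals $t$ for $t\le t_k+2$ and is constant for $t\ge t_k+3$.

On the region $\sigma(t)\ge2h$, where $t\ge h$, we set

$$
u(t,x)=\frac{\sigma(t)\,(x-p(t))}{h},\qquad u_k(t,x)=u(\theta_k(t),x),
$$

$$
G_k=D_k\,\psi(u_k),\qquad F=t-\sum_{k=1}^nG_k.\tag{A.5}
$$

Each $G_k$ is supported in $|x|\le6/5$. The layer $G_k$ is a narrow valley up to $t=t_k+2$. Afterwards it keeps a fixed angular width, and its flat bottom is the basin for the next layer.

**The center.** On the Euclidean plane with polar coordinates $(v,x)$, let

$$
\Phi=v(1-2\Psi),\qquad \Psi=\big(1-S(v-1)\big)\cos^2(x/2)+S(v-1)\,\psi(vx).
$$

This function is smooth, and it equals the linear function $-v\cos x$ for $v\le1$. On the disc $\sigma(t)\le2h$, we use the chart $y=\sigma(t)(\cos x,\sin x)$ and set

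$$
F=\frac{t}{\sigma(t)}\,h\,\Phi(y/h).
$$

Just outside the disc this formula agrees with (A.5). Hence $F$ is smooth on $\mathcal M_K$, and $F(o)=0$.

### A.2 Components of the finite sum

The *affinity* of two discrete probability laws $\mathsf P,\mathsf P'$ is $\sum_y\sqrt{\mathsf P(y)\mathsf P'(y)}$. It is multiplicative over independent coordinates. If it equals $\alpha$, the total variation distance is at most $\sqrt{1-\alpha^2}$.

**Lemma A.1 (Masking).** *There is an absolute constant $C_0\ge64$ with the following property. To every smooth $g$ supported in $[-1,1]^2$ with $\|g\|_{C^{10}}\le1$, one can assign a random table of $N$ messages, with finitely many possible values for each $g$, such that:*

*(a) A fixed rule turns the $i$-th message into a smooth function $g^{(i)}$ supported in $[-2,2]^2$. Always $\frac1N\sum_ig^{(i)}=g$ and $\|g^{(i)}\|_{C^2}\le C\sqrt N$.*

*(b) Fix the values of at most $N/8$ messages, and suppose that they have positive probability both for $g$ and for the zero function. Then the two conditional laws of any further message have affinity at least $1-C_0/N$.*

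*Proof.* For $N<64$, let every message be $g$. Assume now that $N\ge64$.

For $\nu\in\mathbb Z^2$, put $\gamma_\nu=(1+|\nu|)^{-5}$ and $e_\nu(y)=\cos(\frac\pi2\nu\cdot y)+\sin(\frac\pi2\nu\cdot y)$. The $e_\nu$ form an orthogonal basis on $[-2,2]^2$. Integration by parts bounds the coefficients of $g$ by $C_1\gamma_\nu^2$. Define

$$
\phi_\nu(y)=C_1\sqrt N\,\gamma_\nu\,\psi(y_1)\psi(y_2)\,e_\nu(y).
$$

Then $Ng=\sum_\nu b_\nu\phi_\nu$ with $|b_\nu|\le\sqrt N\gamma_\nu$, and

$$
\sum_\nu\|\phi_\nu\|_{C^2}\le C\sqrt N\sum_\nu(1+|\nu|)^{-3}\le C\sqrt N .
$$

Round $b_\nu$ toward zero to an even integer $m_\nu$. It vanishes outside the finite set $\mathcal F=\{\nu:\sqrt N\gamma_\nu\ge2\}$.

Let $N'$ be the even number in $\{N-2,N-1\}$. Choose $N'$ *ordinary* indices uniformly at random, and call the others *special*. Independently for each $\nu\in\mathcal F$, assign signs $\eta_{i\nu}$ to the ordinary indices, uniformly subject to $\sum_i\eta_{i\nu}=m_\nu$.

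- The message of an ordinary index is $(\eta_{i\nu})_{\nu\in\mathcal F}$, and $g^{(i)}=\sum_{\nu\in\mathcal F}\eta_{i\nu}\phi_\nu$.
- The message of a special index is $g$ itself, and $g^{(i)}=(Ng-\sum_\nu m_\nu\phi_\nu)/(N-N')$.

Since $|b_\nu-m_\nu|\le2$, this proves (a).

For (b), we may assume that $g\ne0$. Then all $q\le N/8$ fixed messages are ordinary. A further index is special with the same probability under both laws, and this probability is at most $3/N$.

If the index is ordinary, its signs are independent. Let $s_\nu$ be the sum of the signs already seen in column $\nu$. The two conditional means of the new sign are

$$
\frac{m_\nu-s_\nu}{N'-q}\qquad\text{and}\qquad\frac{-s_\nu}{N'-q}.
$$

They lie in $[-\frac12,\frac12]$ and differ by at most $2\gamma_\nu/\sqrt N$. Two signs with means $\mu,\mu'\in[-\frac12,\frac12]$ have affinity at least $1-(\mu-\mu')^2$. The affinity in (b) is therefore at least $1-3/N-4\sum_\nu\gamma_\nu^2/N$. ∎

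**Cells.** For integers $q_1,q_2$ with $q_1h\ge3$ and $|q_2|h\le2\sigma(q_1h)$, introduce the coordinates

$$
y_1=t/h-q_1,\qquad y_2=\sigma(q_1h)\,x/h-q_2 .
$$

The corresponding *cell* is $Q=\{y\in[-2,2]^2\}$. The cells form a locally finite family, and each point lies in at most $25$ of them.

Let $k(Q)$ be the stage containing $t=q_1h$. With $\chi(s)=S(s+1)-S(s)$, put

$$
g_Q=\chi(y_1)\chi(y_2)\,G_{k(Q)} .
$$

The integer translates of $\chi$ sum to one. Hence $\sum_{k(Q)=k}g_Q=G_k$ for $t_{k-1}+4\le t\le t_k-1$. If $k=n$, this identity holds for all $t\ge t_{n-1}+4$.

By (B.1) below, $\|g_Q\|_{C^{10}}\le C_2\ell$ in the coordinates of $Q$. Given $\xi$, apply Lemma A.1 to $g_Q/(C_2\ell)$, independently in every cell, and multiply the resulting functions by $C_2\ell$. Call them $g_Q^{(i)}$, and define

$$
F^{\rm pub}=F+\sum_Qg_Q,\qquad F_i=F^{\rm pub}-\sum_Qg_Q^{(i)}.
$$

The $F_i$ are smooth, and their average is exactly $F$.

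## B Proofs of the lower bounds

### B.1 Preliminary lemmas

**Lemma B.1 (Nesting of the layers).**

*(a) Let $k<j$, $t\ge t_k$ and $|u_k|\ge1$. Then $u_j$ has the sign of $u_k$. If also $t\ge t_{k+1}$, then $|u_j|>2$.*

*(b) Let $k\le j$, $t\ge t_k-2$ and $|u_j|\le2$. Then $|x-p(t_k)|\le3h/\sigma(t_k-2)$.*

*Proof.* For $k<n$ and $s\ge z_k+1$, condition (A.1) gives

$$
|p(s)-p(t_k)|\le\sum_{m>k}\frac1{\sigma(z_m)}\le\frac2{\sigma(z_{k+1})},\qquad\text{and}\qquad \frac4{\sigma(z_{k+1})}<\frac h{\sigma(t_k+3)}.
$$

For $k=n$ and $s\ge z_n+1$, we have $p(s)=p(t_n)$.

In (a), $\theta_k(t)\in[t_k,t_k+3]$, so $|x-p(t_k)|>4/\sigma(z_{k+1})$. Hence $x-p(\theta_j(t))$ has the same sign as $x-p(t_k)$, and its absolute value exceeds $2/\sigma(z_{k+1})$. If $t\ge t_{k+1}$, then $\theta_j(t)>z_{k+1}$, and so $|u_j|>2/h$.

In (b), $\theta_j(t)\ge t_k-2$, so $|x-p(\theta_j(t))|\le2h/\sigma(t_k-2)$. The triangle inequality finishes the proof. ∎

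**Lemma B.2 (Smoothness and gap).** *For every realization,*

$$
\|\operatorname{grad}F_i\|\le C_3\sqrt N\,\ell/h,\qquad\|\operatorname{Hess}F_i\|\le C_3\sqrt N\,\ell/h^2,\qquad F\ge\max\{-3n\ell,\ t-6n\ell\}.
$$

*Proof.* The last bound follows from (A.4).

Consider the region $\sigma(t)\ge2h$. There $|\sigma^{(m)}|\le(1+1/t)\sigma\le C\sigma/h$ for $m\ge1$, and $p$ varies only where $t\ge10$. By (A.3) and Leibniz's rule, on $\{|u|\le2\}$ we get

$$
\sigma^{-m'}|\partial_t^m\partial_x^{m'}u|\le Ch^{-m-m'}\qquad(m+m'\le10).
$$

The clock $\theta_k$ has bounded derivatives and satisfies $\theta_k(t)\le t$. The same bound therefore holds for $u_k$ on $\{|u_k|\le2\}$. Consequently

$$
\sigma^{-m'}|\partial_t^m\partial_x^{m'}G_k|\le C\ell\,h^{-m-m'}\qquad(m+m'\le10).\tag{B.1}
$$

At any point, at most two layers fail to be locally constant. Indeed, let $k$ be the first such layer. If $t<t_{k+1}$, the layers $j\ge k+2$ vanish near the point. If $t\ge t_{k+1}$, then $D_k$ is locally constant, so $|u_k|\ge1$. All later layers then vanish near the point by Lemma B.1(a).

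By (A.2), the gradient and Hessian of $F$ are thus bounded by $C\ell/h$ and $C\ell/h^2$ in this region.

On the central disc, the metric in the chart $y$ is

$$
|dy|^2-\frac{K(y\cdot dy)^2}{1+K|y|^2},
$$

and $t/\sigma(t)=1+O(|y|^2)$ is smooth in $y$, uniformly in $K$. So the gradient and Hessian of $F$ are bounded there by $C$ and $C/h$.

Finally, on a cell we have $\sigma(t)/\sigma(q_1h)\in[\frac12,2]$. By Lemma A.1(a) and (A.2), the function $g_Q-g_Q^{(i)}$ has gradient at most $C\sqrt N\ell/h$ and Hessian at most $C\sqrt N\ell/h^2$. At most $25$ cells contribute at any point. ∎

**Lemma B.3 (Location of stationary points).** *There is an absolute constant $c_0\in(0,\frac12]$ such that $\|\operatorname{grad}F\|\le c_0$ implies $t>t_n$ and $|u_n|<2$.*

*Proof.* We first check that $\Phi$ has no critical point with $v\le2$.

- For $v\le1$, it is a non-constant linear function.
- For $1<v<2$, the derivative $\partial_x\Psi$ vanishes only at $x=0$ and $x=\pi$. On these rays $\Phi=-v$ and $\Phi=v$, respectively.
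- For $v=2$, the equation $\partial_x\Phi=0$ gives $\psi'(2x)=0$. Then $\psi(2x)\in\{0,1\}$, and $\partial_v\Phi=\pm1$.

By compactness, $\|\nabla\Phi\|\ge c$ for $v\le2$. For $J_0$ large, it follows that $\|\operatorname{grad}F\|\ge c/2$ on the central disc.

Now let $\sigma(t)\ge2h$. By Lemma B.1(a), all non-zero numbers $D_k\psi'(u_k)$ have the same sign. Since $\partial_\perp u_k>0$, we obtain

$$
|\partial_\perp F|=\sum_kD_k\,|\psi'(u_k)|\,\partial_\perp u_k.\tag{B.2}
$$

On $\{|u_k|\le2\}$ we also have $|\partial_tu_k|\le C\,\partial_\perp u_k$. Indeed, the left side vanishes for $t\ge t_k+3$. For smaller $t$ it is at most $C/h$, while $\partial_\perp u_k=\sigma(\theta_k(t))/(h\sigma(t))\ge c/h$. Therefore

$$
\Big|1-\sum_kD_k'\,\psi(u_k)\Big|\le|\partial_tF|+C|\partial_\perp F|.\tag{B.3}
$$

If $t>t_n$ and $|u_n|\ge2$, the left side of (B.3) equals $1$, and we are done.

Suppose that $t\le t_n$. Whenever $D_k'\ne0$ we have $u_k=u$, so the left side of (B.3) equals $|1-2\psi(u)|$. The layers with $t\le t_k+2$ also have $u_k=u$. By (A.4), their total depth is at least $\min\{2t,2\}\ge h$. Thus (B.2) gives $|\partial_\perp F|\ge|\psi'(u)|$, and

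$$
C\,\|\operatorname{grad}F\|\ge|1-2\psi(u)|+|\psi'(u)| .
$$

The right side has a positive minimum over $u\in\mathbb R$, because $\psi'\ne0$ wherever $\psi=\frac12$. ∎

### B.2 Essential propositions

We give the algorithm a stronger oracle. To a query $(i,w)$, the *real oracle* returns the value and all derivatives of $F^{\rm pub}$ at $w$, together with the $i$-th message of every cell containing $w$. This determines the answer in Assumption 1.3.

**Cuts and weights.** A *cut of stage $k$* is a number $s=z_k+mh$ with an integer $0\le m<1/(2h)$. There are $n/(2h)$ cuts in all. For $w=(t,x)$ in the same stage as $s$, put

$$
\omega_s(w)=\frac h{h+\min\{|t-s|,1\}},
$$

and put $\omega_s(w)=0$ otherwise. A harmonic sum gives

$$
\sum_s\omega_s(w)\le CJ\qquad\text{for every }w.\tag{B.4}
$$

**Reference oracle.** Fix a cut $s$ of stage $k$. Let $\xi^-$ consist of the $\xi_I$ with $\min I<s$, and let $\xi^+$ consist of the others. Then $\xi^-$ determines $p$ on $[0,s]$, and hence also all layers $G_j$ with $j<k$. Define

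$$
\bar g_Q=\begin{cases}g_Q,&Q\subset\{t\le s\},\\0,&\text{otherwise},\end{cases}\qquad
\bar F^{\rm pub}=\begin{cases}F^{\rm pub},&t\le s,\\ t-\sum_{j<k}G_j,&t>s.\end{cases}
$$

The *reference oracle* answers with $\bar F^{\rm pub}$ and with tables drawn for the $\bar g_Q$. It is independent of $\xi^+$.

Call $w=(t,x)$ *fatal* if

$$
k<n,\qquad t\ge t_k-1,\qquad |x-p(t_k)|\le7h/\sigma(t_k-2).
$$

Call $w$ *informative* if it is not fatal and lies in a cell with $g_Q\ne\bar g_Q$.

**Lemma B.4.** *Near every non-fatal point, $F^{\rm pub}=\bar F^{\rm pub}$. For every fixed $w$, conditionally on $\xi^-$,*

$$
\Pr[w\text{ is informative}]\le CJ\omega_s(w),\qquad \Pr[w\text{ is fatal}]\le CJhe^{-\ell},
$$

$$
\Pr\big[\|\operatorname{grad}F(w)\|\le c_0\big]\le CJh .
$$

*Proof.* We have $F^{\rm pub}=t-\sum_{j<k}G_j$ for $z_k-1\le t\le t_k-1$. If $k=n$, this holds for all $t\ge z_n-1$. If $k<n$, it also holds near every non-fatal point with $t\ge t_k-1$, since all $G_j$ with $j\ge k$ vanish there by Lemma B.1(b). This proves the first claim.

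Let $\tau\in[s+4h,z_k+1]$. The interval $[s,\tau]$ contains some $I\in\mathcal D_k$ with $|I|\ge(\tau-s)/4$. Given all other coefficients, $p(\tau)$ is uniform on an interval of length $2|I|/(J\sigma(z_k))$. Hence, for all $x$ and $\delta>0$,

$$
\Pr\big[\,|x-p(\tau)|\le\delta/\sigma(z_k)\ \big|\ \xi^-\big]\le\frac{4J\delta}{\tau-s}.\tag{B.5}
$$

First take $\tau=z_k+1$, so that $p(\tau)=p(t_k)$ and $\tau-s\ge\frac12$. Fatal points exist only when $K=1$, and (B.5) with $\delta=7he^{2-\ell}$ bounds the probability that $w$ is fatal. By Lemmas B.3 and B.1(b), a $c_0$-stationary point satisfies $|x-p(t_k)|\le3h/\sigma(z_k)$. So (B.5) with $\delta=3h$ gives the last bound.

Now suppose that $w$ is informative because of a cell $Q$. Then $t>s-4h$ and $k(Q)\ge k$, and $Q$ contains a point $(t',x')$ with $|u_{k(Q)}|\le2$.

If $k<n$ and $t\ge t_k-1$, then $t'\ge t_k-2$ and $|x-x'|\le4h/\sigma(t_k-2)$. Lemma B.1(b) would make $w$ fatal. So $w$ lies in stage $k$, and $k(Q)=k$.

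We have $|t-t'|\le4h$. Both $|x-x'|$ and $|x'-p(\theta_k(t'))|$ are at most $Ch/\sigma(z_k)$. Also, $p\circ\theta_k$ is $C/\sigma(z_k)$-Lipschitz on $[z_k-1,\infty)$. Therefore

$$
|x-p(\tau)|\le Ch/\sigma(z_k),\qquad\text{where }\tau=\min\{t,z_k+1\}.
$$

For $t\ge s+4h$, the remaining bound follows from (B.5). For $|t-s|<4h$ it is trivial, since $\omega_s(w)\ge1/5$. ∎

**Lemma B.5.** *Let $M=\lfloor N/(5000C_0)\rfloor$. Fix $\xi$ and a deterministic algorithm with a finite query budget. Interrupt it just before its first fatal query or its $(M+1)$-th informative query. Then the laws of its transcript under the two oracles have total variation distance at most $1/10$.*

*Proof.* Consider a history that has positive probability under both oracles. It only prescribes some messages in each table, so the tables remain independent when we condition on it.

If the next query is neither fatal nor informative, the two laws of the answer coincide by Lemma B.4. This settles the case $M=0$.

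If the next query is informative, each cell with $g_Q\ne\bar g_Q$ has so far been queried fewer than $M\le N/8$ times. By Lemma A.1(b), the two laws of the answer have affinity at least $\alpha=(1-C_0/N)^{25}$.

The affinity of two transcript laws is a sum over first answers $y$. Each term is $\sqrt{\mathsf P(y)\mathsf P'(y)}$ times the affinity of the continuations after $y$. Induction on the number of remaining queries thus gives affinity at least $\alpha^M$. The total variation distance is at most

$$
\sqrt{1-\alpha^{2M}}\le\sqrt{50C_0M/N}\le1/10.\qquad∎
$$

**Proposition B.6.** *There is an absolute constant $c_1>0$ such that every algorithm making $T\le c_1nN/(hJ^2)$ queries outputs a $c_0$-stationary point of $F$ with probability at most $1/2$.*

*Proof.* By fixing its random seed, we may assume that the algorithm $\mathcal A$ is deterministic. Let $w_1,\dots,w_T$ be its query points under the real oracle. By (B.4), some cut $s$ satisfies

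$$
\mathbb E\sum_{q\le T}\omega_s(w_q)\le\frac{2h}{n}\,CJT\le\frac{C_4c_1N}{J}.
$$

Let $\mathcal A'$ imitate $\mathcal A$, but stop and output $o$ if the next query would raise the total weight $\sum_q\omega_s(w_q)$ above $10C_4c_1N/J$. This rule is legitimate because $\omega_s$ does not depend on the instance. By Markov's inequality, $\mathcal A'$ and $\mathcal A$ differ under the real oracle with probability at most $1/10$.

Run $\mathcal A'$ with the reference oracle. The coefficients $\xi^-$, the queries and the output are jointly independent of $\xi^+$. Lemma B.4 therefore gives three bounds.

- The expected number of informative queries is at most $Cc_1N$. Since $M+1>N/(5000C_0)$, there are more than $M$ of them with probability at most $Cc_1$.
- A fatal query is impossible if $n=1$. Otherwise, by (A.1), it occurs with probability at most $CTJhe^{-\ell}\le Cc_1$.
- The output is $c_0$-stationary for $F$ with probability at most $CJh$.

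Choose $c_1$ small and $J_0$ large, so that each of these probabilities is at most $1/10$. Let $\mathcal E$ be the event that none of the three occurs. It has probability at least $7/10$ under the reference oracle.

For fixed $\xi$, the event $\mathcal E$ is determined by the interrupted transcript of Lemma B.5. Applying that lemma and averaging over $\xi$, we find that $\mathcal E$ has probability at least $6/10$ under the real oracle. Hence $\mathcal A'$ succeeds with probability at most $4/10$, and $\mathcal A$ with probability at most $1/2$. ∎

### B.3 Main proof of Theorem 3.1

Set

$$
\ell=\lceil C_5\log U\rceil,\qquad b_0=\frac{c_0\rho}{3\ell},\qquad b=\min\{b_0,\kappa^{-1/2}\},\qquad K=\kappa b^2,\qquad n=\lfloor b_0/b\rfloor .
$$

Then $K\le1$ and $n\ge1$, and $n\ge2$ forces $K=1$. By (4), $cr/\ell\le b\le2r$.

Multiply all distances on $\mathcal M_K$ by $b$, which gives $\mathcal M_\kappa$. On this surface put

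$$
f_i=\frac{\varepsilon b}{c_0}\,F_i .
$$

The $\varepsilon$-stationary points of $f$ are exactly the $c_0$-stationary points of $F$. By Lemma B.2, the initial gap is at most $3n\ell\varepsilon b/c_0\le\Delta$. The set $\{f\le f(o)\}$ lies within distance $6n\ell b\le\rho$ of $o$.

Let $J$ be the largest integer for which $h=2^{-J}$ satisfies

$$
\frac{C_3\,\varepsilon\sqrt N\,\ell}{c_0\,b\,h^2}\le\beta .
$$

Lemma B.2 then gives

$$
\|\operatorname{Hess}f_i\|\le\beta,\qquad\|\operatorname{grad}f_i\|\le\beta b.\tag{B.6}
$$

We next verify the conditions on the parameters. Up to absolute constants, $h^{-2}$ equals $\beta b/(\varepsilon\sqrt N\ell)$. By (4),

$$
\frac{c\,U}{\zeta\sqrt N\,\ell^2}\le h^{-2}\le CU .
$$

Also $n\le\max\{1,\sqrt\kappa\rho\}\le\zeta\le U$ and $N\le U^2$. So $\ell\ge10$ and (A.1) hold for a large absolute constant $C_5$. With $C_5$ fixed, a sufficiently small constant in (6) gives $J\ge J_0$. Moreover $J\le C\log U$.

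Proposition B.6 now applies to every query budget up to

$$
\frac{c_1nN}{hJ^2}\ \ge\ \frac{c\,\rho}{\ell b}\cdot\frac{N^{3/4}}{J^2}\sqrt{\frac{\beta b}{\varepsilon\ell}}\ \ge\ \frac{c\,N^{3/4}}{\log^{7/2}U}\sqrt{\frac{\beta\rho^2}{\varepsilon r}}\ =\ \frac{c\,N^{3/4}\sqrt{\zeta U}}{\log^{7/2}U}.
$$

The success probability is at most $1/2$ on average over the random instance. It is therefore at most $1/2$ on some instance. ∎

### B.4 Proof of Corollary 3.4

The metric on $\mathcal S^d_{++}$ is $\langle A,A'\rangle_X=\operatorname{trace}(X^{-1}AX^{-1}A')$. The matrices of determinant one in $\mathcal S^2_{++}$ form a copy of $\mathcal M_{1/2}$. Let $X_{[2]}$ be the leading $2\times2$ block of $X$, and put

$$
\Pi(X)=X_{[2]}\big/\sqrt{\det X_{[2]}} .
$$

Lower triangular matrices $L$ with positive diagonal act transitively and isometrically on $\mathcal S^d_{++}$ by $X\mapsto LXL^\top$. With $\bar L=L_{[2]}/\sqrt{\det L_{[2]}}$, we have $\Pi(LXL^\top)=\bar L\,\Pi(X)\bar L^\top$. So it suffices to examine $\Pi$ at the identity, and we may take the identity as the initial point.

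At the identity, $\mathrm D\Pi$ is the orthogonal projection of $A$ onto the traceless part of $A_{[2]}$. Hence, everywhere,

$$
\|\operatorname{grad}(f\circ\Pi)(X)\|=\|\operatorname{grad}f(\Pi(X))\| .
$$

Along a geodesic $e^{sA}$ with $\|A\|_F=1$, the first two derivatives of the leading block at $s=0$ have Frobenius norm at most one. The covariant acceleration of $\Pi(e^{sA})$ at $s=0$ is therefore bounded by an absolute constant. For the instances above, (B.6) and $b\le\sqrt2$ give

$$
\|\operatorname{Hess}(f_i\circ\Pi)\|\le\beta+C\beta b\le C\beta .
$$

The initial gap is unchanged, and one query to $f_i$ answers a query to $f_i\circ\Pi$. Applying Theorem 3.1 with $\beta/C$ in place of $\beta$ proves the claim. ∎

## C Proofs of the upper bound and of the admissible exponents

### C.1 Preliminary lemmas

**Lemma C.1 (Fences).** *Let $R\le\kappa^{-1/2}$. The sides of $\Gamma(v,R)$ are shorter than $R/2$, and they are at distance at least $3R/4$ from $v$. Moreover,*

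$$
B(v,3R/4)\subset P(v,R)\subset B(v,R),\qquad\partial P(v,R)\subset\Gamma(v,R).
$$

*The ball $B(v,R)$ can be covered by $O(1)$ balls of radius $R/8$.*

*Proof.* By Rauch's comparison theorem, $\operatorname{Exp}_v$ is $\sinh(1)$-Lipschitz on the disc of radius $R$. This gives the covering.

The vertices divide the circle of radius $R$ into arcs of length at most $2\pi\sinh(1)R/16<R/2$. The sides are no longer than these arcs. Thus every point of a side is within $R/4$ of a vertex, and at distance at least $3R/4$ from $v$.

An arc and its side lie in the ball of radius $R/2$ around one of their endpoints. This ball is convex and misses $v$, so the fence winds once around $v$. By convexity, the fence lies in $B(v,R)$, so it does not wind around any point outside that ball. The inclusions follow. ∎

**Lemma C.2 (Variance-reduced estimate).** *The cost of a $\delta$-estimate on $\Gamma(v,R)$ is bounded by (5). The estimate satisfies $f\le\hat f\le f+\delta$ on the whole fence, except with probability at most $2e^{-\lambda}$ times its cost.*

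*Proof.* Consider a piece of length $s\le s_\delta$. Its cost is

$$
2N+3\sum_{j<j_*}2^j\lceil N4^{-j}\rceil\le14N .
$$

There are at most $16(1+R/s_\delta)$ pieces, which gives (5).

Along a unit-speed geodesic, the second derivative of each $f_i$ is bounded in absolute value by $\beta$. So at level $j$, the quantity (3) is bounded in absolute value by $\beta s^24^{-j}/8$. By Hoeffding's inequality, except with probability $2e^{-\lambda}$, its sample mean has error at most

$$
\frac{\beta s^24^{-j}}8\sqrt{\frac{2\lambda}{N4^{-j}}}=\frac{\beta s^22^{-j}}8\sqrt{\frac{2\lambda}N}.
$$

This error enters the interpolant through a hat function of height one, supported on the corresponding interval. At any point, at most one hat function of each level is non-zero.

The exact interpolant differs from $f$ by at most $\beta s^24^{-j_*}/8\le\beta s^2/(8\sqrt N)$. Before the shift by $\delta/2$, the total error is therefore at most

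$$
\Big(\frac{\sqrt2}4+\frac18\Big)\beta s^2\sqrt{\lambda/N}\le\frac\delta2 .
$$

A union bound over the sample means finishes the proof. ∎

### C.2 Main proof of Theorem 3.2

**Cost.** By (4) and (5), each of the $O(\zeta)$ descent rounds costs at most

$$
C\big(N+N^{3/4}\lambda^{1/4}\sqrt{U/\zeta}\big).
$$

There are $O(\log U)$ trapping rounds, and the $j$-th costs at most

$$
C\big(N+N^{3/4}\lambda^{1/4}\sqrt{U/\zeta}\,(\sqrt3/2)^j\big).
$$

Summing gives the stated bound, which is at most $C\lambda NU$. By Lemma C.2, if $\lambda$ is a sufficiently large multiple of $\log(NU)$, all estimates are valid with probability at least $2/3$. We assume this from now on.

**Descent.** Each move lowers $f$ by at least $\delta=\Delta/(16\zeta)$. So there are at most $\lfloor16\zeta\rfloor$ moves, and the loop ends with a round in which $w$ does not move. By Lemma C.1, every $z\in\Gamma(w,r)$ then satisfies

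$$
f(z)>f(w)-2\delta\ge f(w)-\tfrac\varepsilon6\operatorname{dist}(w,z).
$$

Thus $(\Omega_0,w_0)$ is an $\varepsilon_0$-trap.

**Trapping.** Suppose that $(\Omega_j,w_j)$ is an $\varepsilon_j$-trap contained in $B(v_j,r_j)$. Lemma C.1 gives $w_{j+1}\in\Omega_{j+1}\subset B(v_{j+1},r_{j+1})$. A point $z\in\partial\Omega_{j+1}$ lies either in $\partial\Omega_j$ or in $\Omega_j\cap\Gamma(v_{j+1},r_{j+1})$.

In the first case, the choice of $w_{j+1}$ gives

$$
f(w_{j+1})+\varepsilon_j\operatorname{dist}(w_j,w_{j+1})\le f(w_j)<f(z)+\varepsilon_j\operatorname{dist}(w_j,z).
$$

By the triangle inequality, $f(w_{j+1})<f(z)+\varepsilon_j\operatorname{dist}(w_{j+1},z)$.

In the second case, $z$ was a candidate for $w_{j+1}$. The same argument gives

$$
f(w_{j+1})\le f(z)+\delta_j+\varepsilon_j\operatorname{dist}(w_{j+1},z).
$$

Here $\operatorname{dist}(w_{j+1},z)\ge3r_j/8-r_j/8=r_j/4$, and

$$
(\varepsilon_{j+1}-\varepsilon_j)\,r_j/4=3^{-j}\varepsilon r/36>\delta_j .
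$$

In both cases $f(w_{j+1})<f(z)+\varepsilon_{j+1}\operatorname{dist}(w_{j+1},z)$. Hence $(\Omega_{j+1},w_{j+1})$ is an $\varepsilon_{j+1}$-trap.

**Output.** Since $\varepsilon_j<\varepsilon/2$, the last trap contains an $\varepsilon/2$-stationary point. This point is within $2r_j\le\varepsilon/(2\beta)$ of the output. The function $\|\operatorname{grad}f\|$ is $\beta$-Lipschitz, so the output is $\varepsilon$-stationary. ∎

### C.3 Proof of Corollary 3.3

With $V=U/(\zeta\sqrt N)\ge1$, we have

$$
N^{3/4}\sqrt{\zeta U}=N\zeta V^{1/2},\qquad N^{a_1}\zeta^{a_2}U^{a_3}=N^{a_1+a_3/2}\,\zeta^{a_2+a_3}\,V^{a_3}.
$$

So the three inequalities are sufficient by Theorem 3.2.

For necessity, note that on $\mathcal M_1$ any $\zeta>1$ and $U\ge3$ can be realized by the choice of $\Delta$ and $\beta$. Fix a small $\eta>0$, and take $(N,\zeta)$ equal to

$$
(1,2),\qquad(1,U^{1-\eta}),\qquad(\lfloor U^{2-\eta}\rfloor,2)
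$$

in turn. In each case (6) holds for large $U$, and the lower bound of Theorem 3.1 exceeds $N$ by a positive power of $U$. Comparing exponents as $U\to\infty$ gives

$$
a_3\ge\tfrac12,\qquad(1-\eta)a_2+a_3\ge1-\tfrac\eta2,\qquad(2-\eta)a_1+a_3\ge2-\tfrac{3\eta}4 .
$$

Letting $\eta\to0$ proves the claim. ∎
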